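\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\soc}{\mathrm{Soc}}
\newcommand{\err}{\mathrm{Err}}

\title{Bayesian evidence accumulation on random networks:\\
learning between critical densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a large group find the better of two options if its members see only their neighbors' final choices? We study this question in the model of Karamched, Stolarczyk, Kilpatrick and Josi\'c, where Bayesian agents accumulate private and social evidence until they make an irreversible decision. The $N$ agents are identical, have symmetric thresholds, and make binary observations that are each polynomially weak in $N$ (a drift-diffusion regime). We prove that on a commonly known Erd\H{o}s--R\'enyi network of mean degree $d=N^\alpha$, $0<\alpha<1$, the expected number of wrong choices is of order $N^{\alpha\lfloor 1/\alpha\rfloor}$. The group therefore learns if and only if $1/\alpha$ is not an integer. More precisely, for fixed $k\ge2$, it learns when $d^{k-1}\ll N$ and $d^k\gg N\log N$, and fails when $N\lesssim d^k\ll N\log N$. Learning also occurs at suitable polylogarithmic degrees. In the learning regime, almost all agents choose correctly at the time of the very first decision, which is the earliest time possible in any network.
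\end{abstract}

\section{Introduction}

Many decisions are made in company. A forager or a customer collects evidence, watches what others do, and at some point commits. For a lone observer this process is described by the sequential probability ratio test and its drift-diffusion limit~\cite{Wald,Bogacz}. Karamched, Stolarczyk, Kilpatrick and Josi\'c~\cite{KSKJ} extended this description to networks of rational agents who reveal nothing but an irreversible choice. They analyzed networks of two and three agents, and cliques.

The basic question about such a group is whether it \emph{learns}, that is, whether the expected fraction of wrong choices vanishes as the group grows. Two obstacles were identified in~\cite{KSKJ}. First, mistakes cannot be revised, which led the authors to conclude that learning is not typical of the model. Second, outside of cliques each agent must marginalize over the decisions of everyone it cannot see. Related inference problems are computationally intractable~\cite{Hazla}.

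To our knowledge, later work on large groups in this model has stayed with cliques. There, formal asymptotics show that half of the group follows the first decision, right or wrong, and that the other half then chooses correctly~\cite{PRL,Bate}. With thresholds $\pm\theta$, the error rate tends to $1/(2(1+e^\theta))$. This is half that of a lone agent, so a clique of identical agents does not learn.

Here we determine how learning depends on connectivity in a random network with $N$ agents and mean degree $d$. The agents are identical, know the network, and perform exact Bayesian inference. Their thresholds are symmetric and their observations are weak, as specified in Eq.~\eqref{E:scale}. We show that for $d=N^\alpha$, $0<\alpha<1$, the group learns except at the critical exponents $\alpha=\frac12,\frac13,\frac14,\dots$. Adding links thus creates and destroys learning over and over.

The mechanism is as follows. When the first agent decides, a typical agent holds evidence of size only $(\log N)^{-1/2}$. About $\log N$ independent responses are therefore needed to outweigh the first decision. That decision spreads as a wave, which grows by a factor of order $d$ in each round of social exchange. When the wave reaches a typical agent, after $k$ rounds, about $d^k/N$ of its neighbors decide at once. If this number is much larger than $\log N$, it reveals the truth. If it lies between $1$ and $\log N$, the agent is told about the first decision before it has the means to check it.

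Turning this picture into a proof requires control of the agents' actual beliefs. An agent does not see where a wave began. It draws conclusions from the silence of its neighbors, and it cannot be sure that the wave it sees is the first. We use each agent's rationality to bound the belief of the next agent along a path. We then show, by induction over time, that earlier waves almost never go unnoticed.

Several ingredients come from earlier work. The uninformativeness of symmetric non-decisions, and the observation that a relayed decision can carry more evidence than $\theta$, are from~\cite{KSKJ}. The first decision time, and the correction of a wrong first choice by counting its followers, are from~\cite{PRL}. Computing beliefs by muting an agent is the dynamic cavity method~\cite{KT}. Our comparison of successive agents is a form of the improvement principle~\cite{ADLO}, and the $\sqrt{\log j}$ growth of evidence along a herd of length $j$ is familiar from sequential learning with Gaussian signals~\cite{HMT}.

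\section{Definitions and setup}

The agents occupy the $N$ vertices of an undirected graph $G$, which is common knowledge. The true state is $H^+$ or $H^-$ with equal probability. We write $P_\pm$ and $E_\pm$ for probability and expectation given $H^\pm$.

\medskip\noindent{\bf Private evidence.}
At each \emph{step} $t=1,2,\dots$, every agent $v$ makes an observation $\xi_t^{(v)}\in\{-1,1\}$. It has the sign of the true state with probability $e^\ell/(1+e^\ell)$, independently across agents and steps. The private log likelihood ratio (LLR) of agent $v$ is thus
\[
X_v(t)=\ell\sum_{s\le t}\xi^{(v)}_s .
\]
This is the biased random walk of~\cite[Section 4]{KSKJ}, with every observation informative. All agents use the thresholds $\pm\theta$. We fix $\theta>0$ and $B\ge3$, and assume throughout that
\begin{equation}\label{E:scale}
\ell=\theta/M,\qquad M \text{ an integer},\qquad N^3\le M\le N^B .
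\end{equation}
In the time variable $\ell^2t/2$, the process $X_v$ then approximates the drift-diffusion process used in~\cite{PRL,Bate}.

\medskip\noindent{\bf Social exchange.}
As in~\cite{KSKJ}, agents exhaust their social information before making another observation. Each step has \emph{rounds} $j=0,1,2,\dots$. The \emph{view} of an agent is the list of its neighbors' past decisions, with the step and round of each. In each round, every undecided agent computes its \emph{belief}: the LLR of the two states given its observations and its view. It chooses $H^+$ if its belief is at least $\theta$, chooses $H^-$ if it is at most $-\theta$, and otherwise waits. Choices are final.

These rules define the process recursively. There are finitely many observation sequences up to step $t$, and each produces at most $N$ decisions, so only finitely many rounds of each step matter.

Let $\tau$ be the step of the first decision. Let $\err(G)$ be the expected number of agents who choose wrongly on the given graph $G$. A sequence of networks \emph{learns} if $\err(G)/N\to0$.

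\medskip\noindent{\bf Random networks.}
Each pair of agents is linked independently with probability $p=d/N$. We write w.h.p.\ for statements that hold with probability tending to one over the choice of $G$. For an integer $k\ge2$, put
\[
\lambda=d^k/N .
\]

\begin{theorem}[Learning regime]\label{T:learn}
There is an absolute constant $a$ with the following property. Assume Eq.~\eqref{E:scale}, and let $d=d(N)$ and $k=k(N)\ge2$ satisfy
\[
d\ge(\log N)^a,\qquad \frac{k^ad^{k-1}}{N}\to0,\qquad \frac{\lambda}{k^a\log N}\to\infty .
\]
Then there are constants $c,C>0$ such that w.h.p.
\[
c\,k^{-a}d^{k-1}\le\err(G)\le C d^{k-1}+CN\exp\Big(-\frac{c\lambda}{k^a\log N}\Big)=o(N).
\]
The upper bound also holds for the expected number of agents who fail to make the correct choice in round $k$ of step $\tau$.
\end{theorem}

\begin{theorem}[Critical regime]\label{T:crit}
Assume Eq.~\eqref{E:scale}, and fix $k\ge2$.
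\begin{enumerate}
\item[(a)] If $\lambda\to\lambda_0\in(0,\infty)$, then w.h.p.\ $\err(G)\ge cN$ for a constant $c>0$.
\item[(b)] If $\lambda\to\infty$ and $\lambda=o(\log N)$, then $\err(G)/N\to 1/(2(1+e^\theta))$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:main}
Assume Eq.~\eqref{E:scale}.
\begin{enumerate}
\item[(a)] If $d=N^\alpha$ with $0<\alpha<1$, then w.h.p.\ $\err(G)=\Theta\big(N^{\alpha\lfloor1/\alpha\rfloor}\big)$.
\item[(b)] There is a sequence $d=(\log N)^{O(1)}$ for which w.h.p.\ $\err(G)=o(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{T:crit}(a) if $1/\alpha$ is an integer, and Theorem~\ref{T:learn} with $k=\lfloor1/\alpha\rfloor+1$ otherwise. For (b), take $k=\lfloor\log N/((2a+4)\log\log N)\rfloor$ and $d=N^{1/(k-1/2)}$. Then $d=(\log N)^{2a+4+o(1)}$ and $\lambda=N/d^{k-1}=\sqrt d\ge(\log N)^{a+2}$, so Theorem~\ref{T:learn} applies.
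\end{proof}

\noindent{\bf Remark.} The powers in Eq.~\eqref{E:scale} are chosen for the proof, but some growth of $M$ is necessary. In any network, nobody decides before step $M$, and an agent whose first $M$ observations are misleading chooses wrongly. If $M$ is bounded, no network learns.

\medskip
Below, $N$ is large and we are in one of the two regimes. In both, $k\le\log N$. Positive constants $c,C$ may depend on $\theta$ and $B$, and in the critical regime also on $k$ and $\lambda_0$. All estimates are uniform over the steps and agents considered.

\section{Private information}

We will see in Proposition~\ref{P:silence} that, in every network, $\tau$ is the first step at which some $X_v$ reaches $\pm\theta$. Here we collect estimates for these independent random walks.

Let $f(t)$ be the probability that a given walk first reaches $\pm\theta$ at step $t$. Let $t_*$ be the last step with $P(\tau>t_*)\ge1/N$. Neither depends on the state. Call a step $t$ \emph{active} if $t\le t_*$ and $f(t)>0$. Put $\sigma=\sigma_t=\ell\sqrt t$. Let $\mu_\pm$ be the law under $P_\pm$ of $X=X_v(t)$, given that the walk has not reached $\pm\theta$ by step $t$. We write $\Phi$ for the standard normal distribution function.

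\begin{proposition}\label{P:private}
We have $\sigma_\tau^2\log N\to\theta^2/2$ in probability, and
\begin{equation}\label{E:tau}
P(\tau>t_*)\le 2/N,\qquad P\big(\sigma_\tau^2\le\theta^2/(6\log N)\big)\le1/N .
\end{equation}
At every active step $t$, the following hold.
\begin{enumerate}
\item[(i)] $\theta M^{-1/2}\le\sigma\le C(\log N)^{-1/2}$, $f(t)\le C\ell^2\sigma^2$, and $f(t')\le Cf(t)$ for $t'\le t$.
\item[(ii)] $\mu_+(x)=e^x\mu_-(x)=\mu_-(-x)$ and $\int x^2d\mu_\pm\le C\sigma^2$. Uniformly for $|x|\le\log\log N$, we have $\mu_\pm(X<\sigma x)=(1+o(1))\Phi(x)$.
\item[(iii)] The probabilities under $\mu_+$ and $\mu_-$ of an event determined by $n$ independent copies of $X$ differ by at most $Cn\sigma$.
\item[(iv)] There is an absolute constant $c_1\in(0,1)$ such that, if $0\le x\le\sqrt{2\log\log N}$ and $L\ge\theta+\sigma(x-N^{-1/2})$, then
\[
L+\log\frac{\mu_+(X\ge\theta-L)}{\mu_-(X\ge\theta-L)}\ \ge\ \theta+\sigma\big(x+c_1e^{-x^2/2}\big).
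\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{A:private}. In diffusion time, the first assertion is the law $\theta^2/(4\log N)$ of~\cite{PRL}. Part (iv) says that an agent who follows social evidence $L$ adds a little evidence of its own.

We now fix the absolute constants
\[
\kappa=(c_1/4)^2,\qquad b=2/\kappa,\qquad a=3b+15 .
\]

\section{Social information}

The statements in this section hold on any graph.

\medskip\noindent{\bf Muting an agent.}
To \emph{mute} $v$, we make $v$ wait forever, while all other agents keep their decision rules. The muted and true processes agree until $v$ decides. Given the state, the muted process is independent of the observations of $v$. Hence an undecided agent with view $\omega$ has belief
\begin{equation}\label{E:belief}
X_v(t)+\soc(\omega),
\end{equation}
where $\soc(\omega)$ is the LLR of the view $\omega$ in the process with $v$ muted. We use Eq.~\eqref{E:belief} to extend each decision rule to histories that do not occur in the true process. If $\soc(\omega)$ is undefined, the agent waits.

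An agent is \emph{exposed} once one of its neighbors has decided.

\begin{proposition}[{\cite[Section 6.2]{KSKJ}}]\label{P:silence}
An unexposed agent has $\soc=0$.
\end{proposition}

\begin{proof}
Reversing all observations exchanges $P_+$ and $P_-$. By induction over steps and rounds, it also reverses all beliefs and decisions. It therefore preserves the event that a view is empty.
\end{proof}

The first decisions are thus made in round $0$ of step $\tau$, by the agents with $X_v(\tau)=\pm\theta$. We call them \emph{pioneers}. Given the state, $\tau=t$, the pioneers and their choices, the remaining $X_v=X_v(t)$ are independent with law $\mu_\pm$.

In step $\tau$, any other agent decides only after being exposed. An agent deciding in round $j$ is therefore joined to a pioneer by a path whose members decided in strictly increasing rounds. This path has length at most $j$. (Paths have no repeated vertices, while walks may.) The next proposition localizes the influence of private evidence in the same way.

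\begin{proposition}\label{P:influence}
Condition on $\tau=t$, the set $S$ of pioneers, and their choices. Mute $v\notin S$. The view that $v$ has of rounds $0,\dots,j$ is determined by the values $X_w$ on paths of length at most $j+1$ from $S$ to $v$.
\end{proposition}

\begin{proof}
Suppose that changing a single value $X_w$ changes this view. Let $i$ be the first round in which $w$ acts differently in the two runs. No other agent acts differently before round $i+1$. In one run $w$ decides in round $i$. So there is a path of length at most $i$ from $S$ to $w$ whose other members decided before round $i$.

Any other agent that acts differently has a neighbor that did so in an earlier round. Tracing first differences back from a neighbor of $v$ gives a path of length at most $j-i$ from $w$ to that neighbor. Its members are undecided before round $i$, so the two paths meet only at $w$. Neither contains $v$. Together they put $w$ on a path of length at most $j+1$ from $S$ to $v$.
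\end{proof}

\noindent{\bf What a choice reveals.}
Define
\[
V(E)=P_+(E)-e^\theta P_-(E).
\]
Suppose that the event $E$ is determined by the information of one agent in some round, and that on $E$ the agent enters this round undecided. Summing over its information states gives
\begin{equation}\label{E:rational}
\begin{split}
V(E)\ge0&\quad\text{if throughout $E$ it chooses $H^+$ in that round},\\
V(E)\le0&\quad\text{if throughout $E$ it does not.}
\end{split}
\end{equation}

\noindent{\bf Explaining a first exposure.}
Fix an active step $t$. Let $A_u^s$, $s=\pm$, be the event that $\tau=t$, that $u$ is the only pioneer, and that $u$ chooses $H^s$. Put $\pi=\pi_t=P_\pm(A_u^+\cup A_u^-)$. Then
\begin{equation}\label{E:pi}
P_s(A_u^s)=\frac{\pi}{1+e^{-\theta}},\qquad P_{-s}(A_u^s)=\frac{\pi}{1+e^{\theta}},\qquad \pi\ge\frac{f(t)}N,\qquad\sum_tN\pi_t\le1 .
\end{equation}
An agent first exposed in step $t$ has two further explanations to weigh. There may be several pioneers, or it may have missed an earlier wave.

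\begin{definition}
An active step $t$ is \emph{transparent} if, for every $v$,
\begin{multline*}
P_\pm(\tau<t,\text{ and $v$ neither makes nor sees a decision before step }t)\\
+P_\pm(\tau=t,\text{ with several pioneers})\ \le\ \rho:=\pi\sigma/N .
\end{multline*}
\end{definition}

Suppose that $t$ is transparent. Let $E$ be an event on which $\tau\le t$ and some specified agent neither makes nor sees a decision before step $t$. Then
\begin{equation}\label{E:bayes}
0\le P_\pm(E)-\sum_{u,s}P_\pm(E\cap A_u^s)\le\rho .
\end{equation}

Call a view \emph{new} if its first decision occurs in step $t$. We identify a new view $\omega$ of $v$ with the event that the muted view is $\omega$ and $X_v$ has not reached $\pm\theta$ by step $t$. The added condition is independent of the view and equally likely in both states. Hence $\soc(\omega)=\log[P_+(\omega)/P_-(\omega)]$, and Eq.~\eqref{E:bayes} applies to $\omega$.

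\section{Paths in a random network}

Let $\Gamma$ be $G$ or $G-v$, and let $S$ consist of one or two vertices of $\Gamma$. A \emph{ray} from $S$ is a path that is the only shortest path from $S$ to its endpoint. Every initial segment of a ray is a ray. Paths starting at $u$ are \emph{separate} if they share no other vertex.

A vertex $z$ is \emph{$m$-fed} by $u\in S$ if its distance from $S$ is $k$, there are exactly $m$ shortest paths from $S$ to $z$, and these start at $u$ and are internally disjoint. Deleting $z$ from them leaves $m$ separate rays, which we call the rays of $z$. If $S$ is not mentioned, then $S=\{u\}$.

Put
\[
\eta=d^{k-1}/N+kd^{-1/3}\log N .
\]
In both regimes $k^{b+2}\eta\to0$. In the critical regime $\eta=O(d^{-1/4})$, and we also put $r=20k$.

\begin{proposition}\label{P:graph}
W.h.p.\ the following hold for all choices of the vertices and sets involved.
\begin{enumerate}
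\item[(G1)] At most $2d^{k-1}$ vertices lie within distance $k-1$ of $u$. There are at least $d^{k-1}/2$ rays of length $k-1$ from $u$.
\item[(G2)] Let $wv$ be an edge and $1\le j\le k-2$. Let $U$ be the ball of radius $j$ about $w$ in $G-v$. Call $u\in U$ \emph{regular} if a ray in $G$ of length $j+1$ from $u$ ends with the edge from $w$ to $v$. There are at least $d^j/2$ regular vertices. The other vertices of $U$ have, in total, at most $C\eta d^j$ paths of length at most $j+1$ to $v$.
\item[(G3)] If $u\ne u'$, at most $C(\eta\lambda+\log N)$ neighbors of $v$ are within distance $k-1$ of both $u$ and $u'$ in $G-v$. In the critical regime there are fewer than $r$.
\end{enumerate}
In the learning regime:
\begin{enumerate}
\item[(G4)] If $u\in S$, then $G-v$ contains at least $\lambda/4$ separate rays from $S$ that have length $k-1$, start at $u$, and end at neighbors of $v$.
\end{enumerate}
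In the critical regime:
\begin{enumerate}
\item[(G5)] Any two vertices are joined by at most $C$ paths of length at most $k-1$.
\item[(G6)] Let $m\ge1$ be fixed in advance, and let $u\in S$. At least $\sqrt d$ neighbors of $v$ are $m$-fed by $u\in S$ in $G-v$, with all of their rays separate.
\item[(G7)] If $\lambda\to\lambda_0$, at least $cN$ vertices are $r$-fed by $u$ in $G$. If $\lambda\to\infty$, all but $o(N)$ vertices are $m$-fed by $u$ in $G$ for some $m\in[\lambda/2,2\lambda]$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{A:graph}. From now on $G$ is a fixed graph with these properties, and all probabilities refer to the observations.

\section{Evidence carried along a path}

We next show that a decision does not lose its force as it travels. Fix a transparent step $t$. For an edge $wv$, let $\omega(w,v,j)$ be the view of $v$ through round $j$ of step $t$ whose only entry is a choice of $H^+$ by $w$ in that round. Put
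\[
x_j=\sqrt{2\log(1+\kappa j)} .
\]

\begin{proposition}\label{P:relay}
If $t$ is transparent and $0\le j\le k-2$, then $\omega(w,v,j)$ has positive probability and
\begin{equation}\label{E:relay}
\soc(\omega(w,v,j))\ge\theta+\sigma(x_j-N^{-1/2}).
\end{equation}
Moreover, $\soc(\omega(w,v,0))=\theta+O(\sigma/N)$.
\end{proposition}

We first record a consequence that the inductive proof also uses. Condition on $\tau=t$ and the pioneers $S$, and suppose that $u\in S$ chooses $H^+$. Let $u=w_0,\dots,w_j$ be a ray from $S$, with $1\le j\le k-1$. It may be a ray in $G$, or a ray in $G-v$ with $v$ muted.

The only neighbor of $w_i$ that can decide before round $i$ is $w_{i-1}$. Since $X_{w_i}>-\theta$, positive social evidence cannot make $w_i$ choose $H^-$. So $w_j$ decides in round $j$ exactly when
\[
X_{w_i}\ge\theta-\soc(\omega(w_{i-1},w_i,i-1)),\qquad 1\le i\le j,
\]
and it then chooses $H^+$. In this case we call the ray \emph{open}. Separate rays are open independently. The probability $q_\pm$ that a ray is open in state $H^\pm$ satisfies
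\begin{equation}\label{E:open}
k^{-b}\le q_-\le q_+\le\tfrac23,\qquad c\sigma k^{-b}\le q_+-q_-\le Ck\sigma .
\end{equation}

To see this, use Proposition~\ref{P:private}(ii). The condition at $w_{i+1}$ fails with probability at most $(1+o(1))\Phi(-x_i)\le\frac23(1+\kappa i)^{-1}$. Hence
\[
q_\pm\ge\exp\Big(-\frac43\sum_{i=0}^{k-2}\frac1{1+\kappa i}\Big)\ge k^{-b}.
\]
Each condition is at least as likely under $\mu_+$ as under $\mu_-$. The first has probability $\frac12+o(1)$, and its likelihood ratio is at least $e^{c\sigma}$ by part (iv) with $x=0$. Part (iii) gives the last bound in Eq.~\eqref{E:open}.

For a ray of length $j$ we have used Eq.~\eqref{E:relay} only at indices below $j$. If $u$ chooses $H^-$, the same statements hold with the states exchanged.

\begin{proof}[Proof of Proposition~\ref{P:relay}]
Write $\omega=\omega(w,v,j)$. For $j=0$, Eq.~\eqref{E:bayes} gives $P_\pm(\omega)=P_\pm(A_w^+)+O(\rho)$, which proves both claims. Now let $j\ge1$, and assume the result for smaller indices.

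\emph{The choice of $w$.}
Let $D$ be the event that $w$ is unexposed before step $t$, that it chooses $H^+$ in round $j$ of step $t$, and that $v$ is undecided before this round. Let $D_0$ be the part of $D$ on which the view of $w$ is $\omega(w',w,j-1)$ for some $w'\ne v$. Both events are determined by the information of $w$. Thus $V(D\setminus D_0)\ge0$ by Eq.~\eqref{E:rational}.

Given a view with social evidence $L$, agent $w$ chooses $H^+$ when $X_w\ge\theta-L$. Apply the induction hypothesis and Proposition~\ref{P:private}(iv) to each $w'$. Summing, we obtain
\begin{equation}\label{E:gain}
V(D)\ge V(D_0)\ge e^\theta(e^{\sigma x'}-1)P_-(D_0),\qquad x'=x_{j-1}+c_1e^{-x_{j-1}^2/2}.
\end{equation}

\emph{The view of $v$.}
Equation~\eqref{E:bayes} applies to $D$, $D_0$ and $\omega$, so we compare them on each $A_u^s$. There $\omega\subset D$, and $D$ is empty unless $u$ lies in the ball $U$ of (G2).

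If $u$ is regular, all three events say that $s=+$ and that the ray from $u$ to $w$ is open. There are at most $C\eta d^j$ other vertices in $U$. By Eq.~\eqref{E:open},
\begin{equation}\label{E:mass}
P_-(\omega)\ge c\pi k^{-b}d^j,\qquad P_-(D_0)\ge P_-(\omega)-C\pi\eta d^j .
\end{equation}

If $u\in U$ is not regular, let $n_u$ be the number of paths of length at most $j+1$ from $u$ to $v$. On $A_u^s$, the event $E=D\setminus\omega$ is determined by $X_v$ and the muted view of $v$ through round $j$. By Proposition~\ref{P:influence}, it depends on at most $kn_u$ private values. Since $P_+(A_u^s)\le e^\theta P_-(A_u^s)$ for both signs, Proposition~\ref{P:private}(iii) gives
\[
V(E\cap A_u^s)\le P_+(A_u^s)\big[P_+(E\mid A_u^s)-P_-(E\mid A_u^s)\big]\le C\pi\sigma kn_u .
\]
Summing with (G2), and using $\rho\le\pi\sigma\eta$, we find
\begin{equation}\label{E:loss}
V(\omega)\ge V(D)-C\pi\sigma k\eta d^j .
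\end{equation}

\emph{The gain exceeds the loss.}
Equations~\eqref{E:gain}--\eqref{E:loss} imply
\[
e^{\soc(\omega)-\theta}-1=\frac{V(\omega)}{e^\theta P_-(\omega)}\ge(e^{\sigma x'}-1)(1-C\eta k^b)-C\sigma\eta k^{b+1}.
\]
Here $\sigma x'\to0$, $x'\le Ck$, and $\eta k^{b+2}\to0$. Hence $\soc(\omega)\ge\theta+\sigma x'-o(\sigma/k)$.

On the other hand, $x_j^2-x_{j-1}^2\le2\kappa e^{-x_{j-1}^2/2}$ and $x_j\ge\sqrt\kappa$. So $x_j-x_{j-1}\le\frac12c_1e^{-x_{j-1}^2/2}$, and
\[
x'-x_j\ge\tfrac12c_1e^{-x_{j-1}^2/2}\ge c_1/(2k).
\]
This proves Eq.~\eqref{E:relay}.
\end{proof}

\section{Earlier waves}

We have so far assumed that agents can discount waves they might have missed. This assumption sustains itself, because a wave in a transparent step is almost certain to reach everyone.

\begin{proposition}\label{P:reach}
Let $t$ be transparent. Condition on the state, on $\tau=t$, and on a set $S$ of at most two pioneers and their choices. Each $v\notin S$ is exposed in step $t$, except with probability at most $\delta_N$, where $\delta_N$ decays faster than every power of $N$.
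\end{proposition}

\begin{proof}
In the learning regime, $v$ is exposed if any ray in (G4) is open. By Eq.~\eqref{E:open}, we can take $\delta_N=\exp(-\lambda k^{-b}/4)$. In the critical regime the wave needs one more round. We treat that case in Appendix~\ref{A:reach}.
\end{proof}

\begin{proposition}\label{P:transparent}
Every active step is transparent.
\end{proposition}

\begin{proof}
Suppose that all active steps before $t$ are transparent. The probability that $\tau=t'$ with at least $n$ pioneers is at most $(Nf(t'))^n$. By Propositions~\ref{P:reach} and~\ref{P:private}(i), the quantity to be bounded is at most
\[
(Nf(t))^2+\sum_{t'<t}\big[Nf(t')\delta_N+(Nf(t'))^3\big]\le Cf(t)\big[tN\delta_N+N^3\ell^2\sigma^2\big].
\]
Here we also used $\sum f(t')\le1$. By Eq.~\eqref{E:scale}, both $t$ and $1/\sigma$ are at most a fixed power of $N$, and $N^3\ell^2\le\theta^2N^{-3}$. For large $N$, uniformly in $t$, the bound is therefore at most $f(t)\sigma/N^2$. This is at most $\rho$ by Eq.~\eqref{E:pi}.
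\end{proof}

Together with Eq.~\eqref{E:tau}, this shows that
\begin{equation}\label{E:typical}
P_\pm\big(\tau\text{ is active, there is one pioneer, and }\sigma_\tau^2\ge\theta^2/(6\log N)\big)=1-O(1/N).
\end{equation}
The complementary event contributes $O(1)$ to any expected number of agents.

\section{Learning between critical densities}

We do not need to compute the belief of an agent who sees many decisions. It is enough to show that its view supports an accurate test.

\begin{proposition}\label{P:test}
Fix an active step $t$, an agent $v$, and $j\ge1$. Let $\mathcal T$ be a set of new views of $v$ through round $j-1$. For $u\ne v$, put
\[
\epsilon_{uv}=\max_{s=\pm}\max\big\{P_+(\mathcal T^c\mid A_u^s),\,P_-(\mathcal T\mid A_u^s)\big\}.
\]
Let $F$ be the event that $\tau=t$ with one pioneer, and that $v$ enters round $j$ undecided but does not choose $H^+$ in it. Then
\[
P_+(F)\le C\pi\Big(1+\sum_{u\ne v}\epsilon_{uv}\Big).
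\]
\end{proposition}

\begin{proof}
Let $E$ be the event that $v$ enters round $j$ of step $t$ undecided, has a view in $\mathcal T$, and does not choose $H^+$ in that round. By Eqs.~\eqref{E:rational} and~\eqref{E:bayes},
\[
P_+(E)\le e^\theta P_-(E)\le e^\theta\Big(\rho+\pi\sum_u\epsilon_{uv}\Big).
\]
Also $P_+(F\setminus E)\le\pi\sum_u\epsilon_{uv}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:learn}]
By symmetry we can count errors under $P_+$. Fix an active step. For each pair $u\ne v$, fix a family of rays as in (G4), with $S=\{u\}$. Mute $v$, and condition on $A_u^s$ and either state. Our test has two stages.

\emph{Locating the pioneer.}
By Eq.~\eqref{E:open} and the Chernoff bound, at least $\lambda k^{-b}/8$ of the rays are open, except with probability $\exp(-c\lambda k^{-b})$. This number exceeds the bound in (G3). Hence $u$ is the only vertex that is within distance $k-1$, in $G-v$, of every neighbor of $v$ that decided by round $k-1$. The view thus identifies $u$. The choice at the end of any open ray identifies $s$.

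\emph{Counting followers.}
Given $u$ and $s$, the view shows which rays in the family are open. These are at least $\lambda/4$ independent events with known probabilities. The probabilities differ between the states by at least $c\sigma k^{-b}$, always in the same direction. Compare the number of open rays with the midpoint of its two means.

Let $\mathcal T$ consist of the new views on which this procedure returns $H^+$. Hoeffding's inequality gives
\[
\epsilon_{uv}\le2\exp(-c\lambda\sigma^2k^{-2b}).
\]
Apply Proposition~\ref{P:test} with $j=k$, and sum over $v$ and over the steps allowed in Eq.~\eqref{E:typical}. By Eq.~\eqref{E:pi} and $2b\le a$, the expected number of agents who enter round $k$ of step $\tau$ undecided and do not choose correctly in it is at most
\[
C+CN\exp\big(-c\lambda/(k^a\log N)\big).
\]
With one pioneer, at most $2d^{k-1}$ agents decide earlier, by (G1). This proves the upper bound.

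For the lower bound, with probability $1/(1+e^\theta)-o(1)$ the step $\tau$ is active and has a single pioneer who is wrong. At least $d^{k-1}/2$ rays of length $k-1$ start at this pioneer. Each is open with probability at least $k^{-b}$, and the agent at the end of an open ray is also wrong.
\end{proof}

\section{Critical densities}

In the critical regime $k$ is fixed, so the probabilities in Eq.~\eqref{E:open} are bounded away from $0$ and $1$. We can then compute the beliefs in round $k$.

Let $z$ be $m$-fed by $u$ in $G$, and fix an active step. Given $A_u^+$, let $I_1,\dots,I_m$ indicate which rays of $z$ are open, and let $J=\sum I_i$. Let $\Lambda$ be the likelihood ratio of $(X_z,I_1,\dots,I_m)$, conditional on $A_u^+$.

\begin{proposition}\label{P:fed}
Suppose that $r\le m=o(\log N)$. On $A_u^+\cap\{J\ge r\}$, the belief of $z$ in round $k$ is
\[
\theta+\log\Lambda+O(\sigma N^{-1/2}).
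\]
\end{proposition}

\begin{proof}
The view $\omega$ of $z$ consists of the choices of $H^+$, in round $k-1$, at the ends of its open rays. By (G3), no single pioneer other than $u$ can produce this view. Nor can $A_u^-$, since a ray transmits only the pioneer's choice. Thus Eq.~\eqref{E:bayes} gives
\[
P_\pm(\omega)=P_\pm(A_u^+)\,P_\pm(I_1,\dots,I_m\mid A_u^+)+O(\pi\sigma/N).
\]
The conditional probability is at least $c^m=N^{-o(1)}$. Take the logarithm of the ratio and add $X_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:crit}]
(a) Suppose that $z$ is $r$-fed by $u$ and that $A_u^+$ occurs. If all rays of $z$ are open and $X_z\ge\sigma$, then $\log\Lambda\ge\sigma$, so $z$ follows the pioneer. This has probability at least $c$ in either state. By (G7) there are at least $cN$ such agents. A single pioneer is wrong with probability $1/(1+e^\theta)$, so the claim follows from symmetry and Eq.~\eqref{E:typical}.

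(b) By Eq.~\eqref{E:typical} and symmetry, it suffices to describe what follows $A_u^+$ in each state. Only $O(d^{k-1})=o(N)$ agents decide before round $k$.

\emph{Round $k$.}
By (G7), all but $o(N)$ agents $z$ are $m$-fed by $u$ with $\lambda/2\le m\le2\lambda$. For these agents $m\to\infty$ and $m\sigma^2\to0$. Also $J\ge r$ with probability $1-o(1)$.

We have $\log\Lambda=X_z+\sum Z_i$, where $Z_i$ is the LLR of $I_i$. By Eq.~\eqref{E:open}, in either state the $Z_i$ are independent, with $|Z_i|\le C\sigma$, variance at least $c\sigma^2$, and mean $O(\sigma^2)$. Their sum has standard deviation of order $\sigma\sqrt m\to0$. This dominates its mean, the term $X_z$, and the error in Proposition~\ref{P:fed}.

By the central limit theorem, $z$ follows the pioneer with probability $\frac12+o(1)$. It makes the opposite choice with probability $o(1)$. Round $k$ therefore contributes $(1+o(1))N/(2(1+e^\theta))$ errors in expectation.

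\emph{The evidence in a round $k$ decision.}
We claim that for a large enough fixed $m$, every $z$ that is $m$-fed by $u$ in $G$ satisfies
\begin{equation}\label{E:gap}
P_+(D_z\mid A_u^+)-P_-(D_z\mid A_u^+)\ge c\sigma ,
\end{equation}
where $D_z$ is the event that $z$ chooses $H^+$ in round $k$.

Condition on $A_u^+$. The left side is $E_-[(\Lambda-1)\mathbf 1_{D_z}]$. When $J\ge r$, the event $D_z$ agrees with $\{\Lambda\ge1\}$ unless $|\log\Lambda|=O(\sigma N^{-1/2})$. The left side is thus at least
\[
E_-(\Lambda-1)^+-E_-\big[|\Lambda-1|\,\mathbf 1_{J<r}\big]-o(\sigma).
\]
The first term is the total variation distance between the two laws of $(X_z,I_1,\dots,I_m)$. It is at least $c\sigma$ by Eq.~\eqref{E:open}. Independence gives
\[
E_-(\Lambda-1)^2\le(1+C\sigma^2)^{m+1}-1,\qquad P_-(J<r)\le Ce^{-cm}.
\]
By the Cauchy--Schwarz inequality, the second term is at most $C\sigma\sqrt m\,e^{-cm/2}$ for large $N$. None of these constants depends on $m$, so Eq.~\eqref{E:gap} holds once $m$ is large. Fix such an $m$.

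\emph{Round $k+1$.}
Let $v$ be one of the $N-o(N)$ agents considered in round $k$, and mute it. With probability $1-o(1)$, at least $r$ of its neighbors decide in round $k-1$. By (G3), its view then identifies the pioneer and the pioneer's choice.

By (G6), at least $\sqrt d$ neighbors $z$ of $v$ are $m$-fed by $u$ in $G-v$, with separate rays. Since $v$ is at distance $k$ from $u$, they are also $m$-fed in $G$, and muting $v$ does not affect their decisions in round $k$. The events $D_z$ are independent and satisfy Eq.~\eqref{E:gap}. Counting them tests the state with error at most $\exp(-c\sigma^2\sqrt d)$. This is $o(1)$ at the steps allowed in Eq.~\eqref{E:typical}.

For this test, $\epsilon_{uv}=o(1)$ for all but $o(N^2)$ pairs. Proposition~\ref{P:test}, with $j=k+1$, shows that in expectation all but $o(N)$ of the remaining agents choose correctly in round $k+1$.
\end{proof}

\section{Discussion}

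In the drift-diffusion regime, irreversible choices do not prevent a group of identical rational agents from learning. Under the conditions of Theorem~\ref{T:learn}, almost everyone is right and decides at the time of the first decision. No differences in thresholds, of the kind proposed in~\cite{PRL}, are needed. The behavior of the clique instead recurs in narrow windows of density: the limit in Theorem~\ref{T:crit}(b) is exactly the clique value of~\cite{PRL,Bate}.

Good and bad densities lie side by side. At $d=N^{1/2}$ a positive fraction of the group errs. Slightly larger exponents give close to $N^{1/2}$ errors, and $\frac12$ is the infimum of the exponents in Corollary~\ref{C:main}. The windows also have a geometric meaning. The typical distance in a random graph drops to $k$ when $d^k$ is of order $N$, while the diameter drops to $k$ only at $d^k\approx2N\log N$~\cite{Bollobas}. Learning fails between these two scales.

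Other models of social learning also reward limited observation. When agents act in an imposed order, those who act with little social information can inform the rest~\cite{Sgroi,ADLO,ASS,Lu}. Random graphs of intermediate density can then outperform cliques under the majority rule~\cite{Wan}. In the present model no order is imposed. The informative agents are selected by their distance from the first decider, which is why the outcome oscillates with density. Learning has also been proved for Bayesian agents who can revise their actions~\cite{MST}, and for patient agents who time an irreversible action strategically on directed trees~\cite{HPT}. In both of these models each agent receives a single private signal.

Several cases remain open. We have not treated the boundary where $d^k$ is of order $N\log N$. We proved failure only for fixed $k$, and learning only for degrees above a large power of $\log N$. The proofs also rely on symmetric thresholds, without which silence is informative from the start, and on the agents' ability to tell rounds of social exchange apart.

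\appendix

\section{Proof of Proposition~\ref{P:private}}\label{A:private}

Under $P_\pm$, a sequence of $t$ observations with LLR $x$ has probability $2^{-t}e^{\pm x/2}\cosh(\ell/2)^{-t}$. For $\sigma\le1$ and $|x|\le\theta$, this is within constant factors of $2^{-t}$. We can thus compare with the symmetric random walk.

Let $F(t)=\sum_{t'\le t}f(t')$. Hoeffding's maximal inequality gives $F(t)\le Ce^{-\theta^2/(2\sigma^2)}$. When $\sigma^2$ is of order $1/\log N$, the moderate deviation estimate for the binomial distribution gives the matching bound $\log F(t)\ge-(1+o(1))\theta^2/(2\sigma^2)$.

Since $P(\tau>t)=(1-F(t))^N$, we obtain the limit of $\sigma_\tau^2\log N$ and the second bound in Eq.~\eqref{E:tau}. We also obtain $\sigma^2\le C/\log N$ for $t\le t_*+1$, and $F(t_*)\le(\log N)/N$. The lower bound on $\sigma$ holds because an active step has $t\ge M$.

(i) For $t\ge M$ with $t\equiv M\pmod2$, the symmetric walk first reaches $M$ at step $t$ with probability
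\[
g_M(t)=\frac Mt\binom t{(t+M)/2}2^{-t}.
\]
By reflection, the paths that visit $-M$ earlier contribute at most $g_{3M}(t)\le3e^{-2M^2/t}g_M(t)$. So $f(t)$ is within constant factors of $g_M(t)$ for $t\le t_*+1$. Moreover,
\[
\frac{g_M(t+2)}{g_M(t)}=\frac{t(t+1)}{(t+2)^2-M^2}\ge1\qquad\text{for }3t+4\le M^2 .
\]
This gives $f(t')\le Cf(t)$. Summing over the steps from $t$ to $2t$ also gives
\[
\tfrac t2\,g_M(t)\le e^{-M^2/(4t)}\le Ct^2/M^4 .
\]
Hence $f(t)\le C\ell^2\sigma^2$ for $t\le t_*+1$. In particular, $P(\tau>t_*)\le1/N+Nf(t_*+1)\le2/N$.

(ii) The identities follow from the formula for the probability of a sequence. Without conditioning, $X$ has mean $O(\sigma^2)$ and variance $\sigma^2(1+O(\ell^2))$. The conditioning removes probability at most $(\log N)/N$. This gives the moment bound. With the Berry--Esseen theorem, it also gives
\[
\mu_\pm(X<\sigma x)=\Phi\big(x+O(\sigma+\ell^2|x|)\big)+O(N^{-1/2}).
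\]
The claim follows, since $\sigma|x|\to0$ and $\Phi(x)\ge N^{-o(1)}$ in the stated range.

(iii) The total variation distance between $\mu_+$ and $\mu_-$ is $\int(1-e^{-x})^+d\mu_+\le C\sigma$. It is subadditive over products.

(iv) Write $L=\theta+\sigma y$. The logarithm in the statement is at least
\[
\Delta=\mu_+(X\ge-\sigma y)-\mu_-(X\ge-\sigma y)\ge0 .
\]
If $y\ge x+e^{-x^2/2}$, we are done. Otherwise $y\ge-N^{-1/2}$ and $y^2\le x^2+3$. If $y\ge0$, put $y'=\max(y,1)$. By (ii),
\[
\Delta=\int_{X<-\sigma y}(1-e^X)\,d\mu_-\ge(1-e^{-\sigma y'})\,\mu_-(X<-\sigma y')\ge c_0\sigma e^{-y^2/2},
\]
with an absolute constant $c_0\in(0,1)$. If $y<0$, the same bound follows from $\Delta\ge(1-e^{-\sigma})\mu_+(X\ge\sigma)$. Since $e^{-x^2/2}\ge1/\log N\gg N^{-1/2}$, we can take $c_1=c_0/10$.\qed

\section{Proof of Proposition~\ref{P:graph}}\label{A:graph}

We use Chernoff bounds and union bounds over the $O(N^3)$ choices of vertices. In particular, a sum $Z$ of independent variables in $[0,h]$ satisfies
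\begin{equation}\label{E:chernoff}
P(Z\ge6EZ+20h\log N)\le N^{-10}.
\end{equation}
Let $B_j(S)$ and $L_j(S)$ be the ball and the sphere of radius $j$ about $S$ in $\Gamma$. Put $\eta_j=kd^{-1/3}+d^j/N$.

Explore $\Gamma$ from $S$, one sphere at a time. Given the earlier spheres, $|L_j(S)|$ is binomial with success probability $1-(1-p)^{|L_{j-1}(S)|}$. Inductively, for $j\le k-1$, its mean is $d|L_{j-1}(S)|(1+O(d^j/N))$. It lies within a factor $1\pm d^{-1/3}$ of this mean, except with probability $2e^{-cd^{1/3}}$. A given degree exceeds $d(1+d^{-1/3})$ with probability at most $e^{-cd^{1/3}}$.

Outside an event of probability $O(N^{-10})$, we therefore have
\[
|L_j(S)|=|S|\,d^j(1+O(\eta_j))
\]
for all $\Gamma$, $S$ and $j\le k-1$. At most $d^j(1+O(\eta_j))$ walks of length at most $j$ start at any vertex. Comparing these two counts yields:
\begin{enumerate}
\item[(B1)] For $u\in S$, at least $d^j(1-O(\eta_j))$ rays from $S$ of length $j$ start at $u$. Indeed, a vertex of $L_j(S)$ that is not the end of a ray uses at least two walks, and the other vertex of $S$ supplies at most $d^j(1+O(\eta_j))$ rays.
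\item[(B2)] For $u'\ne u$, only $O(\eta_jd^j)$ walks of length at most $j$ from $u'$ end in $B_j(u)$. Indeed, $d^j(1-O(\eta_j))$ of them are needed to reach $B_j(\{u,u'\})\setminus B_j(u)$.
\end{enumerate}
This proves (G1). We group the rays of length $k-1$ starting at $u$ into \emph{branches} according to their first edge. A branch contains at most $2d^{k-2}$ rays, and rays in different branches are separate.

For (G2)--(G4), condition on $\Gamma=G-v$ satisfying these estimates. The edges at $v$ are still independent.

(G2) Let $g(w')$ count the walks in $\Gamma$ of length at most $j$ from $w'$ into $U$. By (B2), $g(w')\le Ckd^{j-1/3}$ for $w'\ne w$. Also $\sum_{w'}g(w')\le4d^{2j}$. By Eq.~\eqref{E:chernoff}, the sum of $g$ over the neighbors $w'\ne w$ of $v$ is $O(\eta d^j)$. Including $w$, there are at most $d^j(1+O(\eta))$ paths of length at most $j+1$ from $U$ to $v$. Each of the $d^j(1-O(\eta))$ vertices of $L_j(w)$ has one such path through $w$, and is regular unless it has a second. Thus $d^j(1-O(\eta))$ vertices are regular, leaving $O(\eta d^j)$ paths.

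(G3) By (B2), $|B_{k-1}(u)\cap B_{k-1}(u')|=O(\eta d^{k-1})$. The number of neighbors of $v$ in this set has mean $O(\eta\lambda)$, and Eq.~\eqref{E:chernoff} applies. In the critical regime, it is at least $r$ with probability at most $(C\eta\lambda)^r\le d^{-r/5}=O(N^{-4})$.

(G4) A branch with $n$ rays has an endpoint adjacent to $v$ with probability $(1-o(1))pn$, since $pn\le2d^{k-1}/N\to0$. These events are independent, and by (B1) their expected number is $(1-o(1))\lambda$. Fewer than $\lambda/4$ occur with probability at most $e^{-c\lambda}=o(N^{-10})$.

(G5) The expected number of paths of length at most $k-1$ between two vertices is at most $2d^{k-1}/N\le d^{-1/2}$. The probability that there are $r$ internally disjoint ones is thus at most $d^{-r/2}=O(N^{-10})$. Suppose that this occurs for no pair. Let $n_j$ be the largest number of paths of length at most $j$ between two vertices. Any path outside a maximal internally disjoint family meets one of its at most $rk$ internal vertices, where it splits into two shorter paths. Hence $n_1\le1$ and $n_j\le r+rkn_{j-1}^2$.

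(G6) Expose the edges of $G-v$ that meet $B_{k-2}(S)$. Then examine the vertices $z$ outside $B_{k-1}(S)$ one at a time, exposing their edges to $v$ and to $L_{k-1}(S)$. Accept $z$ if it is adjacent to $v$ and has exactly $m$ neighbors in $L_{k-1}(S)$, all of them ends of rays in distinct, previously unused branches from $u$.

Until $\sqrt d$ vertices have been accepted, the used branches contain $o(d^{k-1})$ rays. So each vertex is accepted with conditional probability at least
\[
p\cdot\frac{(d^{k-1}/2)^m}{m!}\,p^m(1-p)^{3d^{k-1}}\ge p\,\frac{(\lambda/2)^me^{-4\lambda}}{m!}=pN^{-o(1)}.
\]
There are at least $N/2$ candidates, and $d\ge cN^{1/k}$. Comparison with a binomial variable shows that at least $\sqrt d$ are accepted, except with probability $o(N^{-10})$.

(G7) Expose the edges of $G$ that meet $B_{k-2}(u)$. The vertices outside $B_{k-1}(u)$ have independent neighborhoods in $L_{k-1}(u)$. Their sizes are binomial with mean $(1+o(1))\lambda$. A neighborhood contains a vertex that is not the end of a ray, or two ends from one branch, with probability $O(\eta\lambda+\lambda^2/d)=o(1)$. Use the Poisson limit if $\lambda\to\lambda_0$, and Chebyshev's inequality if $\lambda\to\infty$. Hoeffding's inequality over the vertices then gives the claim for all $u$.\qed

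\section{Proof of Proposition~\ref{P:reach} in the critical regime}\label{A:reach}

We show that many neighbors of $v$ have independent chances of deciding in round $k$. These neighbors see that $v$ is silent, so we must first check that this silence is not strong evidence. By symmetry, assume that some $u\in S$ chooses $H^+$.

\medskip\noindent{\bf Silence near a single pioneer.}
Condition on $A_u^+$. We claim that there are constants $K_0\le\dots\le K_{k-1}$ with this property: if $X_w\le-K_i\sigma$ for every neighbor $w$ of $u$, then nobody decides in rounds $1,\dots,i$.

Take $K_0=0$, and assume the claim for $i-1$. For a neighbor $w$ of $u$, let $\omega$ be its view through round $i-1$ containing only the choice of $u$ in round $0$. By Proposition~\ref{P:influence} and (G5), this event depends on boundedly many private values.

Suppose that those of the values which belong to neighbors of $u$ are at most $-K_{i-1}\sigma$. We can lower the values at all other neighbors of $u$ without changing the view. So $\omega$ occurs, by the induction hypothesis. Hence $P_\pm(\omega\mid A_u^+)\ge c$ by Proposition~\ref{P:private}(ii). Part (iii) and Eq.~\eqref{E:bayes} now give $|\soc(\omega)-\theta|\le C_i\sigma$.

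Any $K_i>\max(K_{i-1},C_i)$ keeps the neighbors of $u$ undecided in round $i$. All other agents are unexposed. This proves the claim.

Let $Q$ be the event that $v$ does not decide by round $k-1$. Let $Y$ be the set of vertices other than $u$ on paths of length at most $k-1$ from $u$ to $v$. This set has bounded size, and on $A_u^+$ its private values determine $Q$. The same argument as above gives $P_\pm(Q\mid A_u^+)\ge c$.

\medskip\noindent{\bf The beliefs of the neighbors of $v$.}
Take the family in (G6) for $u\in S$ and $m=r$. Discard the boundedly many members that lie in $Y$ or have a ray meeting $Y$. For a remaining member $z$, let $\omega_z$ be its view through round $k-1$ whose only entries are choices of $H^+$, in round $k-1$ of step $t$, at the ends of its $r$ rays.

By (G3), applied at $z$, the only single pioneer that can produce $\omega_z$ is $u$. This view includes the silence of $v$. While $v$ is silent, the process agrees with the one in which $v$ is muted. In $G-v$, the vertex $z$ is also $r$-fed by $u$ alone, with the same rays. So $\omega_z$ is impossible on $A_u^-$. On $A_u^+$, it occurs exactly when $Q$ occurs and all $r$ rays are open.

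These events are independent, have probabilities bounded below, and depend on boundedly many private values. Proposition~\ref{P:private}(iii) and Eq.~\eqref{E:bayes} give
\[
\soc(\omega_z)\ge\theta-C\sigma .
\]

\noindent{\bf Exposing $v$.}
Return to the actual set $S$ of pioneers, and mute $v$. If all rays of $z$ are open, then $z$ has the view $\omega_z$. If also $X_z\ge C\sigma$, it decides in round $k$. This happens with probability at least $c$, independently for at least $\sqrt d-C$ neighbors $z$ of $v$.

The true and muted processes agree until $v$ is exposed. We can therefore take $\delta_N=\exp(-c\sqrt d)$, which decays faster than every power of $N$ because $d\ge cN^{1/k}$.\qed

\end{document}
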